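\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\act}{\mathcal{A}}
\newcommand{\Var}{\textup{Var}}
\newcommand{\Card}{\textup{Card}}
\newcommand{\diag}{\textup{diag}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bg}{\boldsymbol{\gamma}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title[The Pareto Frontier of a Geographic Spine]{The Pareto Frontier of Privacy-Loss Budget Allocations on a Geographic Spine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

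\begin{abstract}
The 2020 Census Disclosure Avoidance System divides a privacy-loss budget among the units of a geographic hierarchy, called the spine. For Laplace noise and least squares estimation, Cumings-Menon et al.\ gave a sufficient condition under which passing the budget of a unit to its children increases the variance of no linear query. This paper determines exactly which allocations can be improved in this sense by any reallocation on the spine. When all units answer the same queries, an allocation $\bg$ is Pareto optimal if and only if it spends the whole budget and every measured non-leaf unit $v$ satisfies $\sum_u \gamma_v/(\gamma_v+2\gamma_u)>1$, where $u$ ranges over the nearest descendants of $v$ that are measured or are leaves. One pass over the spine therefore moves any allocation to the Pareto frontier without harming any query. The earlier rule can stop short of the frontier, leaving a variance too large by a factor proportional to the number of levels. We also give a necessary and sufficient bypassing rule for level-dependent queries, and we show that no geographic strategy matrix, hierarchical or not, matches a frontier allocation using less than a fraction $1-1/\sqrt2$ of its budget.
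\end{abstract}

\maketitle

\section{Introduction}

The Disclosure Avoidance System (DAS) of the 2020 U.S. Census builds its output from noisy tabulations for a nested family of geographic units \cite{abowd}. These units, or \textit{geounits}, form a rooted tree called the \textit{spine}. The levels of the tree are \textit{geolevels}, and its leaves are census blocks. Each geounit $v$ receives a proportion $\gamma_v$ of the privacy-loss budget (PLB), and the proportions on each path from the root to a block may sum to at most one.

Most changes to these proportions help some tabulations and harm others. Cumings-Menon et al.\ \cite{spines} identified a change that can involve no such trade-off. To \textit{bypass} a geounit is to stop measuring it and add its PLB to that of each of its children. Theorem 2 of \cite{spines} states that bypassing a geounit $v$ with $c$ children does not increase the variance of the weighted least squares (WLS) estimate of any linear query, provided that
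\begin{equation}\label{old_rule}
\gamma_u\geq (c-1)\gamma_v/2 \quad\text{for each child } u .
\end{equation}
The theorem assumes that the children have equal PLBs, that all geolevels use the same queries, that they divide their PLB among these queries in the same way, and that the noise is continuous Laplace.

Algorithm 3 of \cite{spines} applies (\ref{old_rule}) from the bottom of the spine to the top in order to move toward a Pareto frontier. That paper does not determine the frontier or prove that the algorithm reaches it. Even an exact rule for a single bypass would not settle the matter. A competing allocation may move arbitrary fractions of the PLB, both upward and downward, at many geounits at once. Moreover, the precision of a Laplace measurement is a convex function of its PLB, so the search for a better allocation is a nonconvex problem.

\subsection{Contributions}

Our main result, Theorem \ref{frontier}, describes the Pareto frontier of every spine when the geounits share their queries and query proportions, as they do in Theorem 2 of \cite{spines}. For Laplace noise, and after chains of only children are merged, an allocation is on the frontier if and only if it spends the whole PLB and
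\begin{equation}\label{new_rule}
\sum_{u\in C(v)}\frac{\gamma_v}{\gamma_v+2\gamma_u}>1
\end{equation}
for every non-block geounit $v$ with $\gamma_v>0$. Here $C(v)$ consists of the nearest descendants of $v$ that have positive PLB or are blocks. Thus, whenever some reallocation is an improvement for all queries, so is a single bypass. For a frontier allocation on $n$ blocks, the proof constructs at most $n$ queries such that every other allocation is strictly worse on one of them. The theorem also covers Gaussian noise, and discrete Laplace noise with equal query proportions.

Four further results accompany it. Theorem \ref{exact_rule} replaces (\ref{old_rule}) with a necessary and sufficient condition that requires none of the four assumptions above. Theorem \ref{one_pass} reaches the frontier in time linear in the number of nonzero entries of the matrix representation of the spine. Theorem \ref{all_strategies} shows that frontier allocations are undominated, up to an absolute constant, among all real geographic strategy matrices. This constant tends to one as the sums in (\ref{new_rule}) grow. Theorem \ref{gap} exhibits spines with $L$ geolevels on which the output of Algorithm 3 of \cite{spines} is dominated, with one variance too large by a factor exceeding $(L-1)/2$.

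Apart from \cite{spines}, work on hierarchical strategies \cite{hay} has mostly fixed a workload and a scalar measure of error. This is the approach taken to per-level budgets and fanouts in \cite{cormode,qardaji,dawson}, and to the greedy choice of per-node budgets in \cite{dawa}. For Gaussian noise, Lebeda, Pagh, and Sejer \cite{lebeda} minimize the largest variance of a node count on complete trees. The frontier studied here does not depend on the workload: for every workload and every loss that is monotone in the variances, the search for an allocation can be confined to it. As in \cite{spines}, the results concern the WLS estimator, whose computation at census scale is treated in \cite{ghazi}. They do not describe the nonnegative integer output of the DAS.

\subsection{Paper Outline}

Section \ref{prelims} defines the mechanisms and the order in which they are compared. Section \ref{bypassing} gives the exact bypassing rule. Section \ref{sec_frontier} characterizes the frontier and shows how to reach it. Section \ref{sec_general} allows competitors that do not use the spine, and Section \ref{impact} compares our algorithm with that of \cite{spines}.

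\subsection{Notation}

Vectors are bold, and $\otimes$ is the Kronecker product. For symmetric matrices, $X\succeq Y$ means that $X-Y$ is positive semidefinite. We write $\lVert S\rVert_1$ for the largest $\ell_1$ norm of a column of $S$. There are $n$ blocks, and $i\in v$ means that block $i$ lies in geounit $v$. The indicator vector of these blocks is $\ba_v\in\{0,1\}^n$, and $\bx(v):=\ba_v^\top\bx$ for $\bx\in\rr^n$. The matrix $A$ with rows $\ba_v^\top$ is the matrix representation of the spine.

\section{Differentially Private Measurements on the Spine}\label{prelims}

\subsection{Allocations and Privacy-Loss Accounting}

An \textit{allocation} $\bg$ assigns a number $\gamma_v\geq0$ to each geounit. It is \textit{feasible} if $\sum_{v\ni i}\gamma_v\leq1$ for every block $i$, and \textit{tight} if all of these sums equal one.

Each block has a histogram with $d$ cells, and the histogram of a geounit is the sum of those of its blocks. Geounit $v$ is assigned \textit{query groups} $Q_{v,j}$, each of which is the matrix of a marginal of the histogram, and proportions $\alpha_{v,j}>0$ with $\sum_j\alpha_{v,j}=1$. Both may depend on the geolevel. Following \cite{spines}, we assume that the query groups of a geounit have full column rank when stacked.

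If $\gamma_v=0$, nothing is released for $v$. Otherwise each answer in group $j$ is released with independent noise. The noise is either continuous or discrete Laplace with scale $2/(\epsilon\gamma_v\alpha_{v,j})$, or continuous or discrete Gaussian with parameter $\sigma^2=1/(\rho\gamma_v\alpha_{v,j})$. For a feasible allocation, the former satisfies $\epsilon$-differential privacy ($\epsilon$-DP) \cite{dwork} and the latter satisfies $\rho$-zero-concentrated DP \cite{bun}, with respect to the replacement of one record. This follows from the proof of Theorem 3 of \cite{spines}, which uses only the path sums of the allocation.

\subsection{The Matrix Mechanism}

Applying WLS to these measurements gives a matrix mechanism \cite{li}. Let $\nu_{v,j}(p)$ be the noise variance of group $j$ when $\gamma_v=p$, and define
\[
G_v(p):=\sum_j \frac{Q_{v,j}^\top Q_{v,j}}{\nu_{v,j}(p)},\qquad G_v(0):=0,\qquad
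F(\bg):=\sum_v \ba_v\ba_v^\top\otimes G_v(\gamma_v).
\]
For all four noise distributions $\nu_{v,j}$ is strictly decreasing, so $G_v(p')-G_v(p)$ is positive definite when $p'>p$. The variance of the WLS estimate of a linear query $\bq\in\rr^{nd}$ is
\begin{equation}\label{variance}
\Var_{\bg}(\bq)=\sup_{\bz}\;\big(2\bq^\top\bz-\bz^\top F(\bg)\bz\big).
\end{equation}
This equals $\bq^\top F(\bg)^{-1}\bq$ when $F(\bg)$ is invertible, and it is infinite when $\bq$ is not estimable.

\begin{definition}
An allocation $\bg'$ \textit{weakly dominates} $\bg$ if $\Var_{\bg'}(\bq)\leq\Var_{\bg}(\bq)$ for every $\bq$. It \textit{dominates} $\bg$ if, in addition, one of these inequalities is strict. The \textit{Pareto frontier} is the set of feasible allocations that no feasible allocation dominates.
\end{definition}

This is the notion of admissibility used in the design of experiments \cite{pukelsheim}, where the following fact is standard.

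\begin{lemma}\label{loewner}
The allocation $\bg'$ weakly dominates $\bg$ if and only if $F(\bg')\succeq F(\bg)$. If $\bz^\top F(\bg')\bz<\bz^\top F(\bg)\bz$, then the query $\bq=F(\bg)\bz$ satisfies $\Var_{\bg'}(\bq)>\Var_{\bg}(\bq)$.
\end{lemma}
\begin{proof}
By (\ref{variance}), $F(\bg')\succeq F(\bg)$ implies weak domination. For $\bz$ and $\bq$ as in the second statement,
\[
\Var_{\bg'}(\bq)\geq2\bz^\top F(\bg)\bz-\bz^\top F(\bg')\bz>\bz^\top F(\bg)\bz=\Var_{\bg}(\bq).
\]
This also proves the converse.
\end{proof}

In particular, $\bg'$ dominates $\bg$ exactly when $F(\bg')-F(\bg)$ is positive semidefinite and nonzero.

\section{An Exact Decision Rule for Bypassing a Geounit}\label{bypassing}

Let $\gamma_v>0$, and let $C$ be a set of proper descendants of $v$ that partition its blocks, such as its children. To \textit{bypass $v$ into $C$} is to add $\gamma_v$ to $\gamma_u$ for each $u\in C$ and then set $\gamma_v$ to zero. This preserves all path sums, and hence the privacy guarantee. Its effect on accuracy is governed by the parallel sum of matrices of Anderson and Duffin \cite{anderson}.

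\begin{theorem}\label{exact_rule}
Let the query groups, the query proportions, and the noise distribution be any of those in Section \ref{prelims}, and let $\Delta_u:=G_u(\gamma_u+\gamma_v)-G_u(\gamma_u)$. The allocation $\bg'$ obtained by bypassing $v$ into $C$ weakly dominates $\bg$ if and only if
\begin{equation}\label{matrix_rule}
\sum_{u\in C}\Delta_u^{-1}\preceq G_v(\gamma_v)^{-1}.
\end{equation}
If (\ref{matrix_rule}) holds and $\Card(C)\geq2$, then $\bg'$ dominates $\bg$.
\end{theorem}
\begin{proof}
For $\bz\in\rr^{nd}$, let $\by_u:=(\ba_u^\top\otimes I_d)\bz$ and $\by:=\sum_{u\in C}\by_u$. The members of $C$ are disjoint, so the vectors $\by_u$ can be prescribed arbitrarily. Let $H:=(\sum_u\Delta_u^{-1})^{-1}$ and $\by_u^*:=\Delta_u^{-1}H\by$, so that $\sum_u\by_u^*=\by$. Completing the square gives
\begin{align*}
\bz^\top(F(\bg')-F(\bg))\bz&=\sum_{u}\by_u^\top\Delta_u\by_u-\by^\top G_v(\gamma_v)\by\\
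&=\by^\top(H-G_v(\gamma_v))\by+\sum_u(\by_u-\by_u^*)^\top\Delta_u(\by_u-\by_u^*).
\end{align*}
The last sum is nonnegative, and for every $\by$ it vanishes at $\by_u=\by_u^*$. The form is therefore nonnegative if and only if $H\succeq G_v(\gamma_v)$, which is (\ref{matrix_rule}). If $\Card(C)\geq2$, we can choose vectors $\by_u$, not all zero, with $\by=\mathbf{0}$. The form is then positive.
\end{proof}

For continuous Laplace noise, $G_v(p)=p^2G_v(1)$. Suppose $C$ is the set of children of $v$, and let $\eta$ be the largest eigenvalue of $G_u(1)^{-1}G_v(1)$, which is the same for all children $u$. Then (\ref{matrix_rule}) becomes
\[
\eta\sum_{u\in C}\frac{\gamma_v}{\gamma_v+2\gamma_u}\leq1 .
\]
When the two geolevels share their queries and proportions, $\eta=1$. When the children also have equal PLBs, we recover (\ref{old_rule}).

\section{The Pareto Frontier of PLB Allocations}\label{sec_frontier}

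We now compare an allocation with all feasible allocations, under the following assumption.

\begin{assumption}\label{common}
There are a positive definite matrix $G$ and a convex, strictly increasing function $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$ such that $G_v(p)=f(p)G$ for all $v$ and $p$. For each $g\geq0$, the ratio
\[
\phi(p,g):=\frac{f(p)}{f(g+p)-f(g)}
\]
is nondecreasing in $p>0$.
\end{assumption}

When all geounits share their query groups and query proportions, the assumption holds in each of the following cases.
\begin{enumerate}
\item For continuous Laplace noise, $f(p)=p^2$ and $\phi(p,g)=p/(p+2g)$. This is the setting of Theorem 2 of \cite{spines}.
\item Discrete Laplace noise with scale $b$ has variance $1/(2\sinh^2(1/(2b)))$. If all query proportions equal $\alpha$, then $f(p)=\sinh^2(\kappa p)$ with $\kappa=\epsilon\alpha/4$, and
\[
\phi(p,g)=\frac{\sinh(\kappa p)}{\sinh(\kappa p+2\kappa g)}=\frac1{\cosh(2\kappa g)+\coth(\kappa p)\sinh(2\kappa g)} .
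\]
\item For continuous Gaussian noise, $f(p)=p$ and $\phi(p,g)=1$.
\end{enumerate}
Under Assumption \ref{common} we have $F(\bg)=M(\bg)\otimes G$, where
\[
M(\bg):=\sum_v f(\gamma_v)\,\ba_v\ba_v^\top .
\]

Geounits that contain the same blocks can be merged into one geounit that holds the sum of their PLBs. Since $f$ is superadditive, merging increases no variance. An allocation is thus on the frontier exactly when merging leaves $M(\bg)$ unchanged and gives an allocation on the frontier of the merged spine. \textit{In this section and the next, we therefore assume that every non-block geounit has at least two children}, and we identify geounits with their sets of blocks. Blocks may lie at different depths.

Given $\bg$, let $\act$ consist of all blocks and all geounits with positive PLB. For a non-block geounit $v$, let $C(v)$ be the set of maximal members of $\act$ among the proper subsets of $v$. These partition $v$, and there are at least two of them. For non-block $v\in\act$, define
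\[
\Theta_v:=\sum_{u\in C(v)}\phi(\gamma_v,\gamma_u).
\]
For $C=C(v)$, condition (\ref{matrix_rule}) reads $\Theta_v\leq1$.

\begin{theorem}\label{frontier}
Suppose Assumption \ref{common} holds, and let $\bg$ be feasible. The following are equivalent.
\begin{enumerate}
\item The allocation $\bg$ is on the Pareto frontier.
\item The allocation $\bg$ is tight, and $\Theta_v>1$ for every non-block geounit $v$ with $\gamma_v>0$.
\item There is a set of at most $n$ linear queries such that every feasible $\bg'\neq\bg$ satisfies $\Var_{\bg'}(\bq)>\Var_{\bg}(\bq)$ for some $\bq$ in the set.
\end{enumerate}
\end{theorem}
\begin{proof}
The third statement clearly implies the first. If $\bg$ is not tight, raising the PLB of a block with unspent budget gives a feasible allocation that dominates it. If some $\Theta_v\leq1$, so does bypassing $v$ into $C(v)$, by Theorem \ref{exact_rule}. The first statement therefore implies the second. We now assume the second and prove the third.

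\medskip\noindent\textit{Step 1: Test vectors.}
We define a probability vector $\bx_v$ for each $v\in\act$. For a block, let $\bx_v:=\ba_v$. Otherwise let
\begin{equation}\label{flow}
\bx_v:=\sum_{u\in C(v)}\lambda_u\bx_u,\qquad \lambda_u:=\phi(\gamma_v,\gamma_u)/\Theta_v .
\end{equation}
The support of $\bx_v$ is exactly $v$. The first test vector is $\bx^*:=\sum_r\bx_r$, where $r$ ranges over the maximal members of $\act$. All of its entries are positive. For each non-block geounit whose children all belong to $\act$, we also fix two of its children $u_1,u_2$ and take the test vector $\bx_{u_1}-\bx_{u_2}$. There are at most $n-1$ non-block geounits, so there are at most $n$ test vectors.

We will show that each feasible $\bg'\neq\bg$ satisfies
\begin{equation}\label{goal}
\bx^\top(M(\bg')-M(\bg))\bx<0\quad\text{for some test vector }\bx.
\end{equation}
Lemma \ref{loewner}, applied with $\bz=\bx\otimes G^{-1}\mathbf{1}$, then gives the third statement for the queries $(M(\bg)\bx)\otimes\mathbf{1}$.

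It suffices to consider tight $\bg'$. Indeed, raising the PLBs of blocks turns $\bg'$ into a tight allocation $\bg''$ with $M(\bg'')\succeq M(\bg')$. If $\bg''\neq\bg$, then (\ref{goal}) for $\bg''$ implies (\ref{goal}) for $\bg'$. If $\bg''=\bg$, then $\bg'$ arises from $\bg$ by lowering the PLBs of some blocks, and (\ref{goal}) holds with $\bx=\bx^*$.

\medskip\noindent\textit{Step 2: The gain within a geounit.}
Fix a tight $\bg'\neq\bg$, and define
\[
s_v:=\sum_{w\supsetneq v}(\gamma_w-\gamma'_w),\qquad t_v:=\sum_{w\supseteq v}(\gamma_w-\gamma'_w).
\]
Thus $s_v$ is the additional PLB that reaches $v$ under $\bg'$, and $t_v$ is the additional PLB that $v$ passes on. We have $\gamma_v'=\gamma_v+s_v-t_v$, and $s_u=t_v$ when $u$ is a child of $v$. Since both allocations are tight, $t_v=0$ for every block. For $v\in\act$, let
\[
D_v:=\sum_{w\subseteq v}\big(f(\gamma'_w)-f(\gamma_w)\big)\bx_v(w)^2 .
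\]
We claim that the following hold for every $v\in\act$ such that $t_w\geq0$ for all $w\subseteq v$.
\begin{enumerate}
\item[(a)] If $s_v<0$, then $D_v<0$.
\item[(b)] If $s_v\geq0$, then $D_v\leq f(\gamma_v+s_v)-f(\gamma_v)$, with equality only if $t_w=0$ for all $w\subseteq v$.
\end{enumerate}

We use induction on the number of blocks in $v$. For a block, $D_v=f(\gamma_v+s_v)-f(\gamma_v)$ and $t_v=0$, so both statements hold.

Otherwise $\gamma_v>0$. Let $\mathcal{I}$ be the set of geounits that lie strictly between $v$ and a member of $C(v)$. Each $w\in\mathcal{I}$ has $\gamma_w=0$ and $0<\bx_v(w)<1$. For every $u\in C(v)$, the definition of $s_u$ gives
\begin{equation}\label{path}
\gamma'_v+\sum_{w\in\mathcal{I},\,w\supset u}\gamma'_w+s_u=\gamma_v+s_v .
\end{equation}
Here $s_u\geq0$, because $s_u$ is the value of $t$ at the parent of $u$. Let $T:=\gamma_v+\max\{s_v,0\}$. Every term on the left of (\ref{path}) lies in $[0,T]$, so convexity gives $f(\gamma'_w)\leq\gamma'_wf(T)/T$ for $w\in\mathcal{I}\cup\{v\}$. For $u\in C(v)$, we use in turn statement (b) for $u$, convexity, and $\phi(T,\gamma_u)\geq\phi(\gamma_v,\gamma_u)=\lambda_u\Theta_v$ to obtain
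\[
D_u\leq f(\gamma_u+s_u)-f(\gamma_u)\leq\frac{s_u}{T}\,\frac{f(T)}{\phi(T,\gamma_u)}\leq\frac{f(T)}{T}\,\frac{s_u}{\lambda_u\Theta_v}.
\]
Since $\Theta_v>1$, it follows that
\begin{align}
D_v+f(\gamma_v)&=f(\gamma'_v)+\sum_{w\in\mathcal{I}}f(\gamma'_w)\bx_v(w)^2+\sum_{u\in C(v)}\lambda_u^2D_u\notag\\
&\leq\frac{f(T)}T\Big(\gamma'_v+\sum_{w\in\mathcal{I}}\gamma'_w\bx_v(w)^2+\frac1{\Theta_v}\sum_{u\in C(v)}\lambda_us_u\Big)\label{first_ineq}\\
&\leq\frac{f(T)}T\Big(\gamma'_v+\sum_{w\in\mathcal{I}}\gamma'_w\bx_v(w)+\sum_{u\in C(v)}\lambda_us_u\Big)\label{second_ineq}\\
&=\frac{f(T)}T(\gamma_v+s_v).\notag
\end{align}
The last equality is the average of (\ref{path}) with the weights $\lambda_u$.

If $s_v<0$, then $T=\gamma_v$ and the final expression is less than $f(\gamma_v)$, which proves (a). If $s_v\geq0$, it equals $f(\gamma_v+s_v)$, which proves the inequality in (b). Suppose equality holds in (b). Equality in (\ref{first_ineq}) requires equality in (b) for each $u\in C(v)$, so $t_w=0$ for all $w\subseteq u$. Equality in (\ref{second_ineq}) requires $\gamma'_w=0$ on $\mathcal{I}$ and $s_u=0$ on $C(v)$. For $w\in\mathcal{I}\cup\{v\}$, any $u\in C(v)$ contained in $w$ then gives
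\[
t_w=s_u+\sum_{u\subsetneq w'\subsetneq w}\gamma'_{w'}=0 .
\]
This proves the claim.

\medskip\noindent\textit{Step 3: Finding a test vector with a loss.}
Suppose first that $t_w<0$ for some $w$, and choose a minimal such $w$. It is not a block. Each child $u$ of $w$ has $s_u<0\leq t_u$, so $\gamma_u=\gamma'_u-s_u+t_u>0$. Hence Step 1 assigned a test vector $\bx=\bx_{u_1}-\bx_{u_2}$ to $w$. We have $\bx(w')=0$ unless the geounit $w'$ is contained in $u_1$ or in $u_2$. By the minimality of $w$, statement (a) applies to both children, and
\[
\bx^\top(M(\bg')-M(\bg))\bx=D_{u_1}+D_{u_2}<0 .
\]

Suppose instead that $t_w\geq0$ for all $w$, and let $r$ be a maximal member of $\act$. Since $\bg$ vanishes on the proper ancestors of $r$, we have $0\leq s_r=-\sum_{w\supsetneq r}\gamma'_w$. Thus $s_r=0$, and $\bg'$ also vanishes on these ancestors. By (b),
\[
\bx^{*\top}(M(\bg')-M(\bg))\bx^*=\sum_rD_r\leq0 .
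\]
Equality would force $t_w=0$ for every $w$, and hence $\bg'=\bg$. This proves (\ref{goal}).
\end{proof}

\subsubsection*{Remark 1}
Suppose the noise is continuous Laplace, all blocks are in the last geolevel, and each geounit of geolevel $l$ has PLB $\beta_l>0$, with $\sum_l\beta_l=1$. This allocation is on the frontier if and only if every non-block geounit of geolevel $l$ has more than $1+2\beta_{l+1}/\beta_l$ children. In particular, the uniform allocation of \cite{hay} is on the frontier if and only if every fanout is at least four. Remark 2 of \cite{spines} shows that fanouts of two and three can be improved upon; Theorem \ref{frontier} supplies the converse at every depth.

\subsubsection*{Remark 2}
Adding non-block geounits with zero PLB to the spine changes no $\Theta_v$. A frontier allocation thus remains undominated when competitors may also insert new geounits, such as tract groups, that are nested with the existing ones.

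\subsection{Reaching the Frontier in One Pass}

Algorithm \ref{alg} keeps the bottom-up order of Algorithm 3 of \cite{spines} and changes its decision rule. The quantities $\act$, $C(v)$, and $\Theta_v$ always refer to the current allocation.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetArgSty{textrm}
\caption{Exact\_Bypassing$(A,\bg)$}\label{alg}
Raise the PLB of each block until $\bg$ is tight\;
\For{each non-block geounit $v$, visiting children before parents}{
Form $C(v)$ from the children of $v$, replacing each child $u\notin\act$ by $C(u)$\;
\If{$\gamma_v>0$ and $\Theta_v\leq1$}{
Bypass $v$ into $C(v)$\;
}
}
\Return{$\bg$}
\end{algorithm}

\begin{theorem}\label{one_pass}
Under Assumption \ref{common}, Algorithm \ref{alg} maps every feasible allocation to a frontier allocation that weakly dominates it. The number of arithmetic operations and evaluations of $\phi$ is linear in the number of nonzero entries of $A$.
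\end{theorem}
\begin{proof}
The first line increases no variance. Each bypass preserves tightness and, by Theorem \ref{exact_rule}, increases no variance. A non-block geounit with zero PLB never receives PLB, so the sets $C(u)$ that have been formed do not change.

Consider a non-block geounit $v$ with positive PLB in the output. It satisfied $\Theta_v>1$ when it was visited. Any later bypass occurs at a geounit $v'$ that is not contained in $v$, and it changes only the PLBs of $v'$ and of $C(v')$. Since $v\in\act$, the set $C(v')$ contains no proper descendant of $v$. The only possible effect on $\Theta_v$ is thus an increase in $\gamma_v$, and $\phi$ is nondecreasing in its first argument. Hence $\Theta_v>1$ in the output, which is on the frontier by Theorem \ref{frontier}.

The visit to $v$ takes $O(\Card(v))$ operations, and $\sum_v\Card(v)$ is the number of nonzero entries of $A$.
\end{proof}

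\section{Comparing the Frontier with Arbitrary Strategy Matrices}\label{sec_general}

For the rest of the paper, the noise is continuous Laplace and all geounits share their queries and query proportions. Thus $f(p)=p^2$ and $M(\bg)=S^\top S$ for $S=\diag(\bg)A$. We now let a competitor use any real matrix $S$ with $n$ columns in place of this one. Let $\widetilde B$ be the stack of the matrices $\alpha_jQ_j$. Answering the queries $S\otimes\widetilde B$ with Laplace noise of scale $2/\epsilon$ is charged $\epsilon\lVert S\rVert_1$ in the accounting of Section \ref{prelims}. It is at least as accurate as $\bg$ for all queries exactly when $S^\top S\succeq M(\bg)$.

Exact optimality can fail in this larger class, even when the competitor is another spine.

\begin{example}
Measure PLB in units of $1/4200$. The root has PLB $50$ and children $v$ and $u_3$, with PLBs $600$ and $1$. The children of $v$ are $u_1$, with PLB $25$, and a block $u_2$, with PLB $3550$. Each of $u_1$ and $u_3$ has $10^4$ children, which are blocks that receive the remaining PLB. The values of $\Theta$ at the root, $v$, $u_1$, and $u_3$ are $651/650$, $1002/1001$, $10^4/283$, and $10^4/8299$, so this allocation is on the frontier.

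Now leave the blocks of $u_1$ and $u_3$ unchanged, and otherwise measure only $u_1\cup u_3$, $u_1$, and $u_2$, with PLBs $51$, $624$, and $4200$. This is a tight allocation on a different spine. In terms of $y=\bx(u_1\cup u_3)$, $y_1=\bx(u_1)$, and $y_2=\bx(u_2)$, the change in $\bx^\top M\bx$ is
\[
100y^2+28750y_1^2+4675000y_2^2+2yy_1-5000yy_2-720000y_1y_2 .
\]
The three cross terms are bounded in absolute value by $y^2+y_1^2$, by $98y^2+64000y_2^2$, and by $28125y_1^2+4608000y_2^2$. The form is therefore positive definite in $(y,y_1,y_2)$, and the second allocation dominates the first. \qed
\end{example}

The next theorem limits what such changes can achieve. Comparing diagonal entries gives only $\lVert S\rVert_1\geq L^{-1/2}$ for a uniform allocation on $L$ geolevels, whereas our bound does not depend on the depth. The closest earlier results are lower bounds for factorizations of the prefix-sum matrix \cite{arkhipov,bulanek,bhowmik}. In particular, Bhowmik and Hasan \cite{bhowmik} show that the binary tree has optimal order for that workload. The idea of discarding the largest rows and accumulating the remainders over all scales appears in their proof, and they trace it to work of Pietsch. Here the frontier condition supplies the separation of scales on an arbitrary spine.

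\begin{theorem}\label{all_strategies}
Let $\bg$ be on the Pareto frontier, and let $\Theta\geq1$ satisfy $\Theta\leq\Theta_v$ for all non-block $v\in\act$. Every real matrix $S$ with $S^\top S\succeq M(\bg)$ satisfies
\[
\lVert S\rVert_1\geq1-\frac1{\sqrt{2\Theta}}\geq1-\frac1{\sqrt2}.
\]
\end{theorem}
\begin{proof}
Let $\theta:=(2\Theta)^{-1/2}$. Fix a maximal member $r$ of $\act$, and let $\bx:=\bx_r$ as in the proof of Theorem \ref{frontier}. For $v\subseteq r$, let $\mu_v:=\gamma_v\bx(v)$. Since $\bg$ is tight and vanishes above $r$, we have $\sum_{v\subseteq r}\mu_v=1$. For a non-block $v\in\act$ contained in $r$ and $u\in C(v)$, we have $\bx(u)=\lambda_u\bx(v)$ by (\ref{flow}), so
\[
\frac{\mu_u}{\mu_v}=\frac{\gamma_u}{(\gamma_v+2\gamma_u)\Theta_v}\leq\theta^2 .
\]
It follows that $\mu_u\leq\theta^2\mu_v$ whenever $u\subsetneq v$ and $\mu_v>0$. For each $\tau>0$, the members of
\[
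V_\tau:=\{v\subseteq r \mid \theta\tau<\mu_v\leq\tau/\theta\}
\]
are therefore pairwise disjoint.

For each row $k$ of $S$, let $m_k:=\sum_i\lvert S[k,i]\rvert\,\bx[i]$, so that $\sum_km_k\leq\lVert S\rVert_1$. Fix $\tau$ with $V_\tau$ nonempty, and define $Y[k,v]:=\sum_{i\in v}S[k,i]\,\bx[i]$ for $v\in V_\tau$. By disjointness, row $k$ of $Y$ has Euclidean norm at most $m_k$. Given $\bz\in\rr^{V_\tau}$, let $\by[i]:=\bz[v]\,\bx[i]$ if $i\in v\in V_\tau$, and let $\by[i]:=0$ for all other blocks. Then
\[
\lVert Y\bz\rVert_2^2=\lVert S\by\rVert_2^2\geq\by^\top M(\bg)\by\geq\sum_{v\in V_\tau}\mu_v^2\,\bz[v]^2 ,
\]
so $Y^\top Y\succeq\diag(\{\mu_v^2\}_{v\in V_\tau})$.

Let $J$ be the number of rows with $m_k>\tau$, and let $P$ be the orthogonal projection of $\rr^{V_\tau}$ onto the subspace orthogonal to these rows of $Y$. We have
\[
J\geq\textup{Trace}(I-P)=\sum_{v\in V_\tau}(1-P[v,v])
\]
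and
\[
\sum_{k:\,m_k\leq\tau}m_k^2\geq\textup{Trace}(PY^\top YP)\geq\sum_{v\in V_\tau}P[v,v]\,\mu_v^2 .
\]
Add $\tau^2$ times the first inequality to the second. Since $0\leq P[v,v]\leq1$, we obtain
\[
\sum_k\min\{m_k^2,\tau^2\}\geq\sum_{v\in V_\tau}\min\{\mu_v^2,\tau^2\},
\]
which also holds when $V_\tau$ is empty. Divide by $\tau^2$ and integrate over $\tau>0$. The left side gives $2\sum_km_k$. A geounit with $\mu_v>0$ belongs to $V_\tau$ exactly when $\theta\mu_v\leq\tau<\mu_v/\theta$, so its contribution to the right side is
\[
\int_{\theta\mu_v}^{\mu_v}d\tau+\int_{\mu_v}^{\mu_v/\theta}\frac{\mu_v^2}{\tau^2}\,d\tau=2(1-\theta)\mu_v .
\]
Hence $\lVert S\rVert_1\geq\sum_km_k\geq1-\theta$.
\end{proof}

We do not know the best constant in Theorem \ref{all_strategies}.

\section{Impact of the Exact Decision Rule}\label{impact}

For pure DP, Algorithm 3 of \cite{spines} starts from one PLB value per geolevel and works upward, bypassing each geounit that satisfies (\ref{old_rule}). The children of a bypassed geounit take its place. That rule depends only on the smallest PLB among the children, whereas $\Theta_v$ depends on all of them. Because merging chains of only children produces unequal PLBs, the difference matters even when the initial allocation is uniform.

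\begin{theorem}\label{gap}
For each integer $k\geq3$, there is a spine with $L=2k+1$ geolevels such that the following holds when every geounit initially has PLB $1/L$. Let $\bg$ be the output of Algorithm 3 of \cite{spines}, and let $\bg'$ be the output of Algorithm \ref{alg} on the merged spine. Then $\bg'$ dominates $\bg$, and the total population query $\bq$ of some geounit satisfies $\Var_{\bg}(\bq)>k\,\Var_{\bg'}(\bq)$.
\end{theorem}
\begin{proof}
Take a path $v_k,v_{k-1},\dots,v_0$ descending from the root $v_k$. Give $v_0$ a total of $k^2$ children, and give each $v_j$ with $j\geq1$ three children besides $v_{j-1}$. Continue each of these new children to geolevel $L$ by a chain of only children. Measure PLB in units of $1/L$. After merging, each $v_j$ has PLB $1$, and each chain attached to $v_j$ is a block with PLB $k+j$.

Rule (\ref{old_rule}) collapses the chains. It does not bypass $v_0$, since $k<(k^2-1)/2$. It does not bypass $v_j$ for $j\geq1$, since $v_j$ has four children and one of them has PLB $1<3/2$. Thus $\bg$ is the merged initial allocation.

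Algorithm \ref{alg} also keeps $v_0$, since $\Theta_{v_0}=k^2/(2k+1)>1$. Let $1\leq j\leq k$, and suppose it has bypassed $v_1,\dots,v_{j-1}$. Then $C(v_j)$ consists of $v_0$, with PLB $j$, and $3j$ blocks, each with PLB $k+j$. Hence
\[
\Theta_{v_j}=\frac1{2j+1}+\frac{3j}{2k+2j+1}\leq\frac1{2j+1}+\frac{3j}{4j+1}<1,
\]
and $v_j$ is bypassed as well. It follows that $\gamma'_{v_0}=k+1$ and, by Theorem \ref{exact_rule}, that $\bg'$ dominates $\bg$.

Let $\ba:=\ba_{v_0}$ and $\bq:=\ba\otimes\mathbf{1}$. Up to a factor common to both allocations, the variance of $\bq$ is $\ba^\top M^{-1}\ba$. Since $M(\bg')\succeq(k+1)^2\ba\ba^\top$, we have $\ba^\top M(\bg')^{-1}\ba\leq(k+1)^{-2}$. The vector $\bx:=\ba/k^2$ satisfies $\ba^\top\bx=1$ and $\bx^\top M(\bg)\bx=k+2$, so the Cauchy--Schwarz inequality gives $\ba^\top M(\bg)^{-1}\ba\geq1/(k+2)$. The ratio of the variances is at least $(k+1)^2/(k+2)>k$.
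\end{proof}

With seven geolevels, for instance, the exact rule reduces this variance by a factor of more than three, at the same privacy loss and with no increase in any other variance. These spines are constructed examples, and we have not measured the gain on census geography. The gain is also specific to Laplace noise. With continuous Gaussian noise, $\Theta_v=\Card(C(v))\geq2$, so Theorem \ref{frontier} places every tight allocation on a merged spine on the frontier. This agrees with the 2020 production settings described in \cite{spines}, which use discrete Gaussian noise and bypass only geounits with one child.

\end{document}
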